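# How Tight Can Surrogate Objectives Be under Partial Reward Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Gummadi, Harris and Schuurmans showed that a surrogate loss computed from bandit logs bounds the entropy regularized suboptimality of a policy, without a correct reward model. We determine how tight such a bound can be. There are $K$ actions, rewards lie in $[0,1]$, the temperature is $\tau\le1$, and each context reveals the rewards of $m$ uniformly chosen actions. Let

$$\psi(s)=s\log(1+e^{1/\tau}/s),\qquad C(s)=\max\{1,\psi(K)/\psi(s)\}.$$

In the worst case over policies and rewards, the best surrogate overestimates suboptimality by a factor that is infinite for $m=1$ and $\Theta(C(m^2))$ for $m\ge2$. For nonnegative surrogates the latter becomes $\Theta(C(m))$. With $m\ge2$, deterministic rewards and $T\ge\mathrm{poly}(K)$ contexts, the best confidence bound of any form with additive slack $T^{-1/2}$ has factor $\Theta(C(m\min\{m,\log T\}))$. For $m=1$ we also show that unbiased imputation is unnecessary: after reweighting, the imputed divergence is always an upper bound exactly when the common multiplier of the residuals is at least $2$.

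## 1 Introduction

Policy optimization and policy certification are two uses of the same logged data. The first seeks a good policy, while the second seeks evidence that no other policy is much better. Chen et al. [4] address both with one objective. They complete each reward vector by doubly robust imputation [5] from the policy's own logits, and then apply a surrogate loss. Their Theorems 6 and 8 show that the empirical loss, up to $O(1/\sqrt T)$, bounds the gap in entropy regularized reward between the policy and the best measurable policy. The guarantee needs only boundedness and coverage. By contrast, estimates of the optimal value [9] and sharp rates for regularized bandits [7] usually rely on a linear or tabular reward model.

Such a bound is useful when it is small for good policies. In this paper we ask how far the bound of [4] can be improved in this respect, by any surrogate or any other use of the data.

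We begin with one observed action per context. Here no method can certify even an exactly optimal policy in the worst case, however large the sample. The imputed divergence of [4] can nevertheless be tightened, and we characterize the residual multipliers for which it remains sound.

We then consider $m\ge2$ observed actions and obtain the optimal factor, up to universal constants, as a joint function of $K$, $m$, $\tau$ and the sample size. A surrogate within a constant factor of the true gap exists exactly when $m$ is at least of order $\min\{\sqrt K,e^{1/(2\tau)}\}$. A surrogate that never takes negative values needs the square of this number. The latter limit covers every method that imputes the missing rewards and applies a nonnegative loss.

The closest results concern binary outcomes. Linial and Nisan [10] showed that, for $m=O(\sqrt K)$, intersections of up to $m$ events determine the probability of a union of $K$ events within a factor $\Theta(K/m^2)$. Weight–degree tradeoffs and approximate indistinguishability [2, 3, 12] control the related statistical cost, and the scales $m^2$ and $m\log T$ were recently shown to govern consistent estimation of pass@$N$ [15]. These two scales are therefore not new. Our target is a KL divergence that depends on real rewards and an arbitrary policy, and that vanishes to second order at the optimum. An additive or multiplicative estimate of the optimal value does not give a multiplicative estimate of this gap. The main new step is a reduction of the gap to unions of events that loses only a constant factor at every temperature $\tau\le1$.

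## 2 Single-action Feedback

Assume $K\ge2$ actions and i.i.d. pairs $(x,r)$ of a context and a reward vector $r\in[0,1]^K$. Fix $\tau\in(0,1]$ and write $N=e^{1/\tau}$. A model assigns logits $q(x)\in\mathbb R^K$, and its policy is $f(q(x))$, where $F(q)=\log\sum_ae^{q_a}$ and $f=\nabla F$. **Notation:** $\mathbf 1_a$ is the $a$th unit vector, $D_F$ is the Bregman divergence of $F$, and $c$ is a positive universal constant whose value may change between occurrences.

Following [4], the smoothed risk of a policy $\pi$ is $\mathbb E[-\pi(x)\cdot r+\tau\pi(x)\cdot\log\pi(x)]$. The *local gap*, and the excess smoothed risk over the best measurable policy, are

$$\mathcal G(q,r)=\tau D_F(\tfrac r\tau\,\|\,q)=\tau\,\mathrm{KL}\big(f(q)\,\|\,f(\tfrac r\tau)\big),\qquad \mathcal G(q)=\mathbb E\,\mathcal G\big(q(x),\mathbb E[r|x]\big).\tag{1}$$

By convexity in $r$, we have $\mathcal G(q)\le\bar{\mathcal G}(q):=\mathbb E\,\mathcal G(q(x),r)$. Equality holds when rewards are *deterministic*, meaning that $r$ is a function of $x$.

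Each of $T$ logged contexts reveals $r_S$ for an independent, uniformly random set $S$ of $m\le K$ actions. A *surrogate* is a real function $\ell(q,S,r_S)$. We call it *$\kappa$-tight* if

$$\mathcal G(q,r)\ \le\ \mathbb E_S\,\ell(q,S,r_S)\ \le\ \kappa\,\mathcal G(q,r)\qquad\text{for all }q\in\mathbb R^K,\ r\in[0,1]^K.\tag{2}$$

The left inequality is the soundness property established in [4].

More generally, a *$(\kappa,\epsilon)$-certificate* for a model $q$ is any statistic $U$ of the log, possibly randomized, such that

$$\Pr\big[\mathcal G(q)\le U\le\kappa\,\mathcal G(q)+\epsilon\big]\ge\tfrac34$$

for every distribution with deterministic rewards. Our lower bounds for certificates use the model $q\equiv0$ on the context space $[0,1]$. They also hold under *adaptive logging*, where the $m$ actions in each context are chosen one at a time using everything seen so far.

**Proposition 1** *Let $m=1$. No surrogate is $\kappa$-tight for any finite $\kappa$. For every $T$ and $\kappa$, a $(\kappa,\epsilon)$-certificate for $q\equiv0$ must have*

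$$\epsilon\ge\max\{1/(10K),\ 1-1/K-\tau\log K\}.$$

**(Proofs are in the appendix.)** At low temperature and with many actions, the unavoidable slack is almost the entire reward range.

### 2.1 Reward Imputation

Although tightness is impossible, we can still ask how much correction soundness requires. Write $\Delta=r/\tau-q$. After observing action $a$, the estimator of [4] imputes the logits $q+\lambda_a\Delta_a\mathbf 1_a$. For positive multipliers $\lambda_a$, define

$$L_\lambda(q,r)=\tau\sum_a\frac1{\lambda_a}D_F(q+\lambda_a\Delta_a\mathbf 1_a\,\|\,q).\tag{3}$$

Under any logging policy $\beta$ with full support, dividing the observed summand by $\beta_a$ estimates (3) without bias. The choice $\lambda_a=1/\beta_a$ gives the expected divergence in [4, Theorem 6], whose proof uses Jensen's inequality and hence $\sum_a1/\lambda_a=1$. In fact only pairs of actions matter.

**Theorem 2** *(i) If $1/\lambda_a+1/\lambda_b\le1$ for all $a\ne b$, then $\mathcal G(q,r)\le L_\lambda(q,r)$ for all $q$, $r$ and $\tau$. Also, $L_\lambda$ is nondecreasing in each $\lambda_a$.*

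*(ii) Suppose $1/\lambda_a+1/\lambda_b=1/\theta>1$ for some $a\neq b$. Fix $K$ and $\lambda$, and let $\tau\to0$. There are $r$ and $q$, with $r,\tau q\in[0,1]^K$, such that*

$$\mathcal G(q,r)\ge\tau(\log2-o(1))\quad\text{but}\quad L_\lambda(q,r)=O\big(e^{-(1-\theta)/\tau}\big).$$

*This remains true if the arguments of $D_F$ in (3) are exchanged.*

Thus the smallest sound common multiplier is $2$, whatever the number of actions. The resulting bound is never larger than that of [4] when all $\beta_a\le1/2$. The multiplier $1$, used in some experiments of [4], can make the divergence understate the gap by an exponential factor. This statement concerns the divergence alone: the composite loss of [4] also has a squared error term, which is large on the example.

## 3 Multiple-action Feedback

Now let $2\le m\le K$. The optimal factors are expressed through

$$\psi(s)=s\log(1+N/s),\qquad C(s)=\max\{1,\psi(K)/\psi(s)\}.$$

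Since $\psi(s)$ increases and $\psi(s)/s$ decreases,

$$C(us)\le C(s)\le u\,C(us)\qquad\text{for }u\ge1.\tag{4}$$

### 3.1 Gap Decomposition

Fix $q$ and $r$. Put $z=r/\tau$, $\pi=f(q)$, $p=f(z)$, $\delta=\log p-\log\pi$ and $g=\mathrm{KL}(\pi\|p)$. Each $\delta_a$ depends on all rewards, but $\delta_b-\delta_a$ depends only on $r_a$ and $r_b$, a cancellation familiar from relative reward regression [6]. We use one observed action $a$ as a pivot and define

$$\mu_a=\max\{e,\ K\pi_ae^{-z_a}\},\qquad w_{ab}=\frac{\pi_be^{\delta_b-\delta_a}}{\mu_a}\,\mathbb 1\{\delta_b-\delta_a\ge2\},\qquad w_a=\sum_bw_{ab}.$$

Because $\pi_be^{\delta_b-\delta_a}=\pi_ae^{z_b-z_a}$, the normalization ensures that for every policy

$$0\le w_{ab}\le N/K.\tag{5}$$

Let $J(w)=\int_0^1\min\{1,tw\}\,\frac{dt}t$, which equals $w$ for $w\le1$ and $1+\log w$ for $w\ge1$. Set

$$A=\sum_{a,b}\pi_a\pi_b\min\{(\delta_b-\delta_a)^2,4\}+\sum_a\pi_a\log\frac{\mu_a}e,\qquad V=\sum_a\pi_aJ(w_a).$$

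**Lemma 3** *We have $g\le A+eV$, $A\le23g$ and $V\le7g$.*

Two observations suffice to estimate $A$ without bias. The term $V$ is a mixture of the functions $\min\{1,t\sum_bw_{ab}\}$, each of which behaves like the probability of a union.

### 3.2 Calibrated Surrogate

To estimate these unions we use alternating weights, in the spirit of smoothed Good–Toulmin estimators [11]. For integers $j\ge1$ and $k\ge0$, let $h_j(k)=1-(-1)^k\binom{j-1}k$.

**Lemma 4** *For integers $1\le j\le n$ and all $y\in[0,1]$,*

$$\tfrac1{20}\min\{1,njy\}\ \le\ \mathbb E\,h_j(\mathrm{Bin}(n,y))\ \le\ 5\min\{1,njy\}.$$

Fix an integer $1\le d\le m-1$. For $t\in(0,1]$ put $K_t=\min\{K,tN\}$. Let $(n_t,j_t)$ be the last pair in the list

$$(1,1),(2,1),\dots,(m-1,1),(m-1,2),\dots,(m-1,d)\tag{6}$$

whose product $s_t=n_tj_t$ is at most $\max\{1,K_t\}$.

Draw auxiliary actions $a,b_1,\dots,b_{m-1}$ independently and uniformly. Given these actions, define

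$$\bar h_t=\mathbb E\,h_{j_t}(\xi_1+\dots+\xi_{n_t}),\qquad \xi_i\sim\mathrm{Bernoulli}\Big(\frac K{K_t}\min\{1,tw_{ab_i}\}\Big)\ \text{ independently}.$$

The Bernoulli parameters are at most one by (5). Set

$$Z=K\pi_a\Big[K\pi_{b_1}\min\{(\delta_{b_1}-\delta_a)^2,4\}+\log\frac{\mu_a}e+20e\int_0^1\frac{K_t}{s_t}\,\bar h_t\,\frac{dt}t\Big].\tag{7}$$

Finally, let $S$ be a uniformly random set of size $m$ containing the auxiliary actions, and define

$$\ell_d(q,S,r_S)=\tau\,\mathbb E[Z\mid S].$$

By symmetry $S$ is uniform. The law of the auxiliary actions given $S$ does not involve $r$, and $Z$ uses only their rewards. Hence $\ell_d$ is a surrogate.

**Theorem 5** *The surrogate $\ell_d$ is $cC(md)$-tight, and $\ell_1$ is nonnegative. With $\Lambda=cK^24^d(1+\tau\log K)$, for all $q$ and $r$ we have $|\ell_d|\le\Lambda$ and $\mathbb E_S\ell_d^2\le\Lambda\,\mathbb E_S\ell_d$.*

### 3.3 Analysis

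The variance bound gives a counterpart of [4, Theorem 8] that is two-sided and has a $1/T$ remainder. Let $\hat L(q)$ be the average of $\ell_d$ over the log.

**Theorem 6** *Let $\mathcal H$ be a finite set of models, $\eta\in(0,1)$, and $u=\log(2|\mathcal H|/\eta)$. Put $U(q)=2\hat L(q)+6\Lambda u/T$. For every distribution of $(x,r)$, with probability at least $1-\eta$,*

$$\mathcal G(q)\ \le\ U(q)\ \le\ cC(md)\,\bar{\mathcal G}(q)+12\Lambda u/T\qquad\text{for all }q\in\mathcal H.$$

Increasing $d$ improves the factor at an exponential cost in the remainder. The next result shows that the factors obtained in this way are optimal.

**Theorem 7** *Let $2\le m\le K$ and $\tau\le1$.*

*(i) Every $\kappa$-tight surrogate has $\kappa\ge cC(m^2)$.*

*(ii) Every nonnegative $\kappa$-tight surrogate has $\kappa\ge cC(m)$.*

*(iii) If $T\ge3$ and $\epsilon\le1/(60K)$, every $(\kappa,\epsilon)$-certificate for $q\equiv0$ has $\kappa\ge cC(m\min\{m,\log T\})$, even under adaptive logging.*

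**Corollary 8** *Let $2\le m\le K$ and $\tau\le1$. The optimal factor in (2) is $\Theta(C(m^2))$, and it is $\Theta(C(m))$ among nonnegative surrogates. There is a universal $c_0$ such that, for $T\ge c_0K^6$, the optimal $\kappa$ for which every model has a $(\kappa,T^{-1/2})$-certificate is*

$$\Theta\left(1+\frac{K\log(1+e^{1/\tau}/K)}{s\log(1+e^{1/\tau}/s)}\right),\qquad s=m\min\{m,\log T\}.$$

*All implied constants are universal.*

### 3.4 Discussion

When $e^{1/\tau}\ge K^2$, we have $C(s)=\Theta(1+K/s)$, so the optimal surrogate has the same factor as approximate inclusion–exclusion [10]. When $K\ge e^{1/\tau}$, the number of actions drops out and $C(s)=\Theta\big((N/s)/\log(1+N/s)\big)$. In general $C(s)$ is bounded exactly when $s=\Omega(\min\{K,N\})$, which gives the thresholds in the introduction. Entropy regularization therefore caps the effective number of actions at $e^{1/\tau}$.

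Theorem 6 is sound under noisy rewards, but its tightness is then measured against $\bar{\mathcal G}$. Some such restriction is necessary. If the rewarded action is uniformly random and independent of $x$, the uniform policy is optimal. The construction in Lemma 9 below makes this distribution indistinguishable from deterministic ones on which that policy has a fixed positive gap, even when $m=K$.

We do not claim that $\ell_d$ is convex in $q$ or suitable for practical training, and its constants are large. The lower bounds apply to convex and nonconvex surrogates alike.

## 4 Conclusion

We determined, up to universal constants, how closely a sound surrogate can track entropy regularized suboptimality when only some rewards are recorded. One reward per context permits soundness but not tightness. With two or more, the optimal factor is finite, and allowing negative losses reduces the number of observations needed for a constant factor to its square root. It remains open to find the optimal dependence of the additive slack on $K$ and $m$, and the optimal factor for each individual policy.

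# Appendix

## A Proofs for Section 2: Single-action Feedback

The first lemma hides random rewards in a large context space, a standard device in distribution-free inference [1].

**Lemma 9** *Let $\nu_0,\nu_1$ be permutation invariant distributions on $\{0,1\}^K$, and let $G_i=\mathbb E_{r\sim\nu_i}\mathcal G(0,r)$.*

*(a) If their marginals on $m$ coordinates are equal, every $\kappa$-tight surrogate satisfies $G_1\le\kappa G_0$.*

*(b) If these marginals are within total variation distance $1/(10T)$, every $(\kappa,\epsilon)$-certificate for $q\equiv0$ satisfies $G_1\le\kappa G_0+\epsilon$, even under adaptive logging.*

*Proof:* In (a), the surrogate has the same expectation under $\nu_0$ and $\nu_1$, so (2) gives the claim.

For (b), make $x$ uniform on $M$ fixed points, and assign to each point a reward vector drawn independently from $\nu_i$. Every assignment defines an instance with deterministic rewards. Its gap converges in probability to $G_i$ as $M\to\infty$.

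Except with probability $T^2/M$, the logged contexts are distinct. On that event, permutation invariance implies that the $m$ successive answers in a context follow the $m$-coordinate marginal of $\nu_i$, whichever distinct actions are queried, and independently across contexts. The two laws of $U$ are therefore within total variation distance $1/10+T^2/M$.

If $G_1>\kappa G_0+\epsilon$, choose a threshold strictly between these numbers. Then $U$ exceeds it with probability at least $3/4-o(1)$ for $i=1$, and at most $1/4+o(1)$ for $i=0$. This is a contradiction. ∎

If $r\in\{0,1\}^K$ has $k$ ones, then $\mathcal G(0,r)=\tau\gamma(k)$, where

$$\gamma(k)=\log\big(1+(N-1)k/K\big)-(k/K)\log N.$$

**Lemma 10** *We have $\gamma(0)=\gamma(K)=0$ and $0\le\gamma(k)\le\log(1+Nk/K)$. Moreover,*

$$\tau\gamma(1)\ \ge\ \frac{\tau\psi(K)}{10K}\ \ge\ \frac1{10K}.$$

*Proof:* Only the last display needs an argument. The function $\phi(v)=\log(1+(N-1)v)$ is concave with $\phi(0)=0$, so $\phi(1/K)\ge(2/K)\phi(1/2)$. The function $B\mapsto\log\frac{1+e^B}2$ is convex, vanishes at $0$ and exceeds $0.6$ at $1$. Since $\log N\ge1$, it follows that $\phi(1/2)\ge0.6\log N$. Hence

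$$\gamma(1)\ge\tfrac16\phi(1/K)\ge\tfrac{1-1/e}6\log(1+N/K)\ge\tfrac1{10}\log(1+N/K).$$

Finally, concavity gives $\tau\log(1+N/K)\ge(\tau/K)\log(1+N)\ge1/K$. ∎

**Proof of Proposition 1.** Let $\nu_1$ be uniform on the unit vectors. Let $\nu_0$ give the all-ones vector with probability $1/K$ and the zero vector otherwise. Their one-coordinate marginals agree, while $G_0=0$ and $G_1=\tau\gamma(1)$. Apply Lemmas 9 and 10, noting also that $\gamma(1)\ge\log(N/K)-(\log N)/K$. ∎

**Proof of Theorem 2.** (i) Let $\pi=f(q)$ and

$$D(v)=D_F(q+v\,\|\,q)=\log\sum_a\pi_ae^{v_a}-\pi\cdot v.$$

This function is convex and $D(0)=0$. So $D(tv)/t$ is nondecreasing in $t>0$, which proves the monotonicity claim.

If all entries of $v$ have the same weak sign, so do the numbers $\pi_a(e^{v_a}-1)$, each of which exceeds $-1$. Induction on the number of factors gives

$$1+\sum_a\pi_a(e^{v_a}-1)\le\prod_a\big(1+\pi_a(e^{v_a}-1)\big).$$

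Taking logarithms yields $D(v)\le\sum_aD(v_a\mathbf 1_a)$.

Write $\Delta=\Delta^++\Delta^-$, where the two vectors retain the positive and the negative entries respectively. Let $\alpha_\pm$ be the maximum of $1/\lambda_a$ over the support of $\Delta^\pm$, and omit a sign if its support is empty. By assumption $\sum_\pm\alpha_\pm\le1$. Convexity, the preceding inequality and monotonicity give

$$D(\Delta)\le\sum_\pm\alpha_\pm D(\Delta^\pm/\alpha_\pm)\le\sum_\pm\sum_a\alpha_\pm D(\Delta^\pm_a\mathbf 1_a/\alpha_\pm)\le\sum_a\frac{D(\lambda_a\Delta_a\mathbf 1_a)}{\lambda_a}.$$

Multiplying by $\tau$ proves (i).

(ii) Put $B=1/\tau$ and $q=B\mathbf 1_a$. Set $r_a=r_b=\theta/\lambda_b=1-\theta/\lambda_a$, and set all other rewards to zero. Then $\lambda_a\Delta_a=-\theta B$, $\lambda_b\Delta_b=\theta B$, and the other residuals vanish.

The policy $\pi$ and every imputed policy put mass at least $1-Ke^{-(1-\theta)B}$ on $a$, and all their probabilities are at least $e^{-B}/K$. Any two such distributions $\rho,\rho'$ satisfy

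$$\mathrm{KL}(\rho\|\rho')\le\log(1/\rho'_a)+(1-\rho_a)(B+\log K)=O(Be^{-(1-\theta)B}).$$

This bounds $L_\lambda$ for either order of the arguments. On the other hand, $f(r/\tau)_a\le1/2$ and $\pi\to\mathbf 1_a$, so $\mathrm{KL}(\pi\|f(r/\tau))\ge\pi_a\log2+\pi\cdot\log\pi=\log2-o(1)$. ∎

## B Proofs for Section 3: Multiple-action Feedback

### B.1 The surrogate

**Proof of Lemma 3.** Let $\omega(v)=e^v-1-v$. Since $\sum_a\pi_ae^{\delta_a}=1$,

$$g=-\sum_a\pi_a\delta_a=\sum_a\pi_a\omega(\delta_a).$$

*Bounding $g$.* Split $e^{-\delta_a}=\sum_b\pi_be^{\delta_b-\delta_a}$ as $M_a+W_a$, where $W_a=\mu_aw_a$ collects the terms with $\delta_b-\delta_a\ge2$. For $M>0$ and $W\ge0$,

$$\log(M+W)\le M-1+J(W).$$

For $W\le1$ this is $\log y\le y-1$, and for $W>1$ it follows from $\log(M+W)\le\log W+M$. Therefore

$$g\le\sum_a\pi_a(M_a-1)+\sum_a\pi_aJ(\mu_aw_a).$$

The first sum is the expectation of $e^v\mathbb 1\{v<2\}-1$, where $v=\delta_b-\delta_a$ and $a,b\sim\pi$ are independent. The law of $v$ is symmetric. Averaging over $\pm v$ gives $\cosh v-1\le v^2$ when $|v|<2$, and a negative number otherwise. So the first sum is at most $\mathbb E\min\{v^2,4\}$.

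Since $wJ'(w)\le1$, and $J$ is concave with $J(0)=0$,

$$J(\mu_aw_a)\le J(ew_a)+\log(\mu_a/e)\le eJ(w_a)+\log(\mu_a/e).$$

Together these give $g\le A+eV$.

*Bounding $A$.* We use three elementary inequalities:

$$\min\{v^2,1\}\le e\,\omega(v)\ \ (v\in\mathbb R),\qquad -v\le e\,\omega(v)\ \ (v\le-1),\qquad e^v\le4\omega(v)\ \ (v\ge1).$$

The first two follow from $\omega(-1)=1/e$, the convexity of $\omega$, and the fact that $\omega(v)/v^2=\int_0^1(1-t)e^{tv}dt$ increases. The third holds because $e^{-v}\omega(v)$ increases for $v\geq 0$ and $1-2/e>1/4$.

Now $\min\{(v-v')^2,4\}\le4\min\{v^2,1\}+4\min\{v'^2,1\}$, so the first sum in $A$ is at most $8eg$. Since $\sum_be^{z_b}\ge K$, we have $K\pi_ae^{-z_a}\le\pi_a/p_a=e^{-\delta_a}$. Hence $\log(\mu_a/e)\le\max\{0,-\delta_a-1\}\le\omega(\delta_a)$, and $A\le(8e+1)g\le23g$.

*Bounding $V$.* If $\delta_a\le-1$, then $w_a\le e^{-\delta_a-1}$, so $J(w_a)\le-\delta_a\le e\,\omega(\delta_a)$. If $\delta_a>-1$, then only actions with $\delta_b>1$ contribute to $w_a$, so

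$$J(w_a)\le w_a\le\sum_{b:\,\delta_b>1}\pi_be^{\delta_b}\le4g.$$

Thus $V\le(e+4)g\le7g$. ∎

**Proof of Lemma 4.** Let $s=nj$ and $R(y)=1-\mathbb E\,h_j(\mathrm{Bin}(n,y))$. Expanding and applying Vandermonde's identity gives

$$R(y)=\sum_k(-1)^k\binom{j-1}k\binom nky^k(1-y)^{n-k}=\sum_i(-1)^i\binom ni\binom{j-1+i}iy^i.$$

Successive coefficients have ratio $-(n-i)(j+i)/(i+1)^2$. Hence $R$ satisfies the hypergeometric equation

$$y(1-y)R''+\big(1+(n-j-1)y\big)R'+sR=0.$$

We apply Sonin's classical method [14, Chapter VII]. For $\Phi=R^2+y(1-y)(R')^2/s$, the equation gives

$$\Phi'=-\big(1+2(n-j)y\big)(R')^2/s\le-(R')^2/s\quad\text{on }[0,1],\qquad\Phi(0)=1.$$

The $i$th coefficient of $R$ is at most $s^i/i!$ in absolute value. For $y\le y_0:=0.4/s$ it follows that $|R'(y)+s|\le s(e^{sy}-1)\le s/2$. On this interval, therefore, $sy/2\le1-R(y)\le3sy/2$.

The same derivative bound gives $\Phi(y_0)\le1-y_0s/4=0.9$. For $y\in[y_0,1]$ we then have $R(y)^2\le\Phi(y)\le0.9$, so $1/20\le1-R(y)\le2$. The two ranges together prove the lemma. ∎

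**Proof of Theorem 5.** Put $s=(m-1)d$ and define

$$Y_a(t)=\sum_b\min\{1,tw_{ab}\},\qquad I_a=\int_0^1\min\{Y_a(t),K_t/s_t\}\,\frac{dt}t.$$

By (5), $Y_a(t)\le\min\{K_t,tw_a\}$. Also $\min\{1,Y_a(t)\}=\min\{1,tw_a\}$.

*Range.* We have $h_j(0)=0$ and $|h_j|\le2^d$ for $j\le d$. Thus

$$|\bar h_t|\le2^d\Pr[\xi_1+\dots+\xi_{n_t}\ge1\mid a,b_1,\dots,b_{m-1}].\tag{8}$$

A union bound and $n_t\le s_t$ give $(K_t/s_t)|\bar h_t|\le2^dK\min\{1,tw_a\}$. So the integral in (7) converges absolutely, and Lemma 3 yields

$$|Z|\le K^2(A+20e\,2^dV)\le cK^22^dg.\tag{9}$$

*Mean.* Conditional on $a$ alone, the $\xi_i$ are independent Bernoulli variables with mean $Y_a(t)/K_t$. By Lemma 4,

$$A+e\sum_a\pi_aI_a\ \le\ \mathbb EZ\ \le\ A+100e\sum_a\pi_aI_a.\tag{10}$$

*Soundness.* If $K_t\ge1$, then $K_t/s_t\ge1$. If $K_t<1$, then $K_t/s_t=K_t\ge Y_a(t)$. In either case $\min\{Y_a(t),K_t/s_t\}\ge\min\{1,tw_a\}$. Hence $I_a\ge J(w_a)$, and $\mathbb EZ\ge A+eV\ge g$.

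*Tightness.* Successive products in (6) grow by a factor of at most two, so $s_t\ge\frac12\min\{s,K_t\}$. Consequently

$$\min\{Y_a(t),K_t/s_t\}\le2\min\{1,tw_a\}+2\min\{tw,K/s\},\qquad w:=\min\{w_a,N/s\}.$$

If $s\ge K$, this gives $I_a\le4J(w_a)$.

Otherwise put $\theta=s/K<1$. The second minimum integrates against $dt/t$ to $J(\theta w)/\theta$. The function $v\mapsto\log(1-\theta+\theta e^v)$ is convex and vanishes at zero, so $\log(1+\theta w)/\log(1+w)$ is nondecreasing in $w>0$. Using $w\le N/s$ and $\log(1+v)\le J(v)\le2\log(1+v)$, we obtain

$$\frac{J(\theta w)}\theta\le\frac2\theta\cdot\frac{\log(1+N/K)}{\log(1+N/s)}\,\log(1+w)\le\frac{2\psi(K)}{\psi(s)}J(w_a).$$

In both cases $I_a\le6C(s)J(w_a)$. By (10) and Lemma 3, $\mathbb EZ\le cC(s)g$. Since $s\le md\le2s$, (4) gives $C(s)\le2C(md)$. As $\mathbb E_S\ell_d=\tau\,\mathbb EZ$, this proves tightness.

*Second moment.* Averaging (8) over the $b_i$ gives $\mathbb E[\,|\bar h_t|\mid a]\le2^d\min\{1,s_tY_a(t)/K_t\}$. By (10),

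$$\mathbb E|Z|\le A+20e\,2^d\sum_a\pi_aI_a\le20\cdot2^d\,\mathbb EZ.$$

Also $\tau g\le\tau\max_a\log(1/p_a)\le1+\tau\log K$. With (9), this gives $|\ell_d|\le\Lambda$ and

$$\mathbb E_S\ell_d^2\le\tau^2\,\mathbb EZ^2\le\tau^2\max|Z|\cdot\mathbb E|Z|\le\Lambda\,\mathbb E_S\ell_d.$$

Finally, $h_1(k)=\mathbb 1\{k\ge1\}$, so $\ell_1\ge0$. ∎

### B.2 Concentration

**Proof of Theorem 6.** Fix $q$ and let $L=\mathbb E\hat L(q)$. Theorem 5 gives $\mathcal G(q)\le\bar{\mathcal G}(q)\le L\le cC(md)\bar{\mathcal G}(q)$. Each summand of $\hat L(q)$ has variance at most $\Lambda L$ and is within $2\Lambda$ of its mean. By Bernstein's inequality, with probability at least $1-2e^{-u}$,

$$|\hat L(q)-L|\le\sqrt{\frac{2\Lambda Lu}T}+\frac{4\Lambda u}{3T}\le\frac L2+\frac{3\Lambda u}T.$$

On this event $L\le U(q)\le3L+12\Lambda u/T$. A union bound over $\mathcal H$ completes the proof. ∎

### B.3 Lower bounds

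**Proof of Theorem 7, parts (i) and (iii).** We use interpolation at squares, as in the dual polynomials for OR [8, 13], and pass from matching moments to approximate indistinguishability, as in [2, 3]. For (i), let $d=m$. For (iii), let $d=\min\{m,\lceil\log(10T)\rceil\}$, which is at most $5\min\{m,\log T\}$. Put $s=md$. By (4), it suffices to prove $\kappa\ge cC(s)$.

*Degenerate cases.* If $K<40s$, then $C(s)\le40$. If $N<20s$, then $\psi(s)\ge N/20\ge\psi(K)/20$, so again $C(s)\le40$. In (i), $\kappa\ge1$ is immediate. In (iii), apply Lemma 9 with both distributions uniform on the unit vectors. Lemma 10 and $\epsilon\le1/(60K)$ then give $\kappa\ge1/2$. We may therefore assume $K\ge40s$ and $N\ge20s$.

*Two distributions.* Let $\sigma=\lfloor K/(20s)\rfloor$, so that $\sigma\ge2$, $\sigma\ge K/(40s)$ and $\sigma d^2\le Kd/(20m)\le K$. Every polynomial $R$ of degree at most $d$ satisfies

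$$R(1)=\sum_{j=0}^d\alpha_jR(\sigma j^2),\qquad\alpha_j=\prod_{\substack{0\le i\le d\\i\ne j}}\frac{1-\sigma i^2}{\sigma j^2-\sigma i^2}.$$

Here $\sum_j\alpha_j=1$ and $\alpha_0>0$. For $j\ge1$,

$$|\alpha_j|\le\frac1{\sigma j^2}\prod_{\substack{1\le i\le d\\i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{\sigma j^2}\cdot\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le\frac2{\sigma j^2}.$$

Write $\alpha_j^\pm=\max\{\pm\alpha_j,0\}$ and $W=\sum_j\alpha_j^+=1+\sum_j\alpha_j^-$. Then $1\le W\le3$.

Under $\nu_0$, the number of ones in $r$ is $\sigma j^2$ with probability $\alpha_j^+/W$. Under $\nu_1$, it is $1$ with probability $1/W$, and $\sigma j^2$ with probability $\alpha_j^-/W$. In both cases the ones are placed uniformly. The two counts have the same moments through degree $d$.

*Indistinguishability.* Given $k$ ones, a product of $i$ distinct coordinates has expectation $\binom ki/\binom Ki$. This is a polynomial of degree $i$ in $k$, and on both supports it lies in $[0,(d/(20m))^i]$.

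In the multilinear expansion of a function from $\{0,1\}^m$ to $[0,1]$, each coefficient of degree $i$ has absolute value at most $2^i$. Terms of degree at most $d$ have equal expectations under $\nu_0$ and $\nu_1$. The total variation distance between the $m$-coordinate marginals is therefore at most

$$\sum_{i=d+1}^m\binom mi\Big(\frac d{10m}\Big)^i\le\sum_{i=d+1}^m\Big(\frac e{10}\Big)^i\le e^{-d}.$$

It is zero if $d=m$, and at most $1/(10T)$ otherwise. So Lemma 9 applies.

*The gaps.* By Lemma 10,

$$G_1\ge\frac{\tau\gamma(1)}3\ge\frac{\tau\psi(K)}{30K}\ge\frac1{30K}.$$

For $j\ge1$ we have $\gamma(\sigma j^2)\le\log(1+N/s)+2\log j$. Moreover $\log(1+N/s)\ge3$, $\sum_jj^{-2}<1.65$ and $\sum_jj^{-2}\log j<1$. Since $\gamma(0)=0$,

$$G_0\le\frac{2\tau}\sigma\sum_{j\ge1}\frac{\log(1+N/s)+2\log j}{j^2}\le\frac{5\tau}\sigma\log(1+N/s)\le\frac{200\,\tau\psi(s)}K.$$

Lemma 9, together with $\epsilon\le G_1/2$ in case (iii), gives $\kappa G_0\ge G_1/2$. Hence $\kappa\ge\psi(K)/(12000\,\psi(s))=C(s)/12000$. ∎

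**Proof of Theorem 7, part (ii).** If $K<2m$, then $C(m)\le2$ and $\kappa\ge1$ suffices. Otherwise let $k=\lfloor K/(2m)\rfloor\ge K/(4m)$.

Fix $q=0$, and let $L(i)$ be the mean loss when $r$ is a uniformly random binary vector with $i$ ones. By (2), $L(0)=0$. Nonnegativity then forces the loss to vanish whenever all observed rewards are zero. Let $\bar\ell$ be its average over the pairs $(S,r_S)$ with exactly one observed one. Then $L(1)=(m/K)\bar\ell$.

With $k$ ones, the probability of observing exactly one is at least

$$\frac{km}K\Big(1-\frac{(k-1)(m-1)}{K-1}\Big)\ge\frac{km}{2K}.$$

Conditional on this event, the mean loss is $\bar\ell$ by symmetry. Nonnegativity gives $L(k)\ge kL(1)/2$. By (2) and Lemma 10,

$$\kappa\log(1+N/m)\ge\kappa\gamma(k)\ge\frac{k\gamma(1)}2\ge\frac{\psi(K)}{80m}.$$

Thus $\kappa\ge C(m)/80$. ∎

**Proof of Corollary 8.** For surrogates, take $d=m-1$ and $d=1$ in Theorem 5, and apply (4) and Theorem 7(i) and (ii).

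For certificates, apply Theorem 6 with $|\mathcal H|=1$, $\eta=1/4$ and $d=\min\{m-1,\lceil(\log_2T)/20\rceil\}$. Then $md\ge s/20$, so the factor is $O(C(s))$ by (4). Since $4^d\le4T^{1/10}$, the slack is at most $cK^2(1+\log K)T^{-9/10}$. For $T\ge c_0K^6$ with $c_0$ large enough, this is at most $T^{-1/2}$, which in turn is at most $1/(60K)$. Theorem 7(iii) gives the matching lower bound. ∎
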